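# Diverging Moments from Sparse Sets of Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest order up to which a distribution has finite moments is a basic measure of the weight of its tails. Gonçalves and Riedi identified this critical order with the regularity of the characteristic function at zero, and with the decay rate of its wavelet coefficients, both measured over all small scales. This paper determines which scales are needed. For the characteristic function, and for each wavelet that is an even derivative of the Gaussian, regularity along a set $S$ gives the critical order of every distribution if and only if $S$ has gap exponent one. For a decreasing sequence this means $\log s_{k+1}/\log s_k\to1$. For any finite gap exponent we bound the error. The bound is attained for the Gaussian wavelets at all orders, and for the characteristic function at orders two and above. We also prove a Müntz-type theorem: the exact Gaussian wavelet coefficients on $S$ determine the critical order if and only if an explicit enlargement of $S$ has gap exponent one.

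## 1 Introduction

Heavy tails put a limit on the use of moments in statistics. Before relying on a sample variance or kurtosis, one would like to know the critical order

$$\lambda^+=\sup\{r\ge0:\ \mathbb E|X|^r<\infty\}\in[0,\infty].\tag{1}$$

Gonçalves and Riedi (2005) obtain it from the characteristic function $\phi(u)=\mathbb Ee^{iuX}$. Let $\psi$ be an admissible wavelet whose Fourier transform $\Psi$ has constant sign. The wavelet coefficient of $\operatorname{Re}\phi$ at position zero and scale $s$ is $W(s)=\mathbb E\Psi(sX)$. Their Theorem 5 and Corollary 6 give

$$\lambda^+=\rho^+=\sup\{r:\ W(s)=O(s^r)\text{ as }s\to0\},\tag{2}$$

where $\rho^+$ is the Lipschitz regularity of $\operatorname{Re}\phi$ at zero. The second equality applies below the regularity of $\psi$.

Formula (2) uses every small scale, while any computation uses a selection. We call $S\subset(0,1)$ a *set of scales* if $\inf S=0$, and define its *gap exponent* by

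$$\gamma(S)=\inf\{g>1:\ S\cap[u^g,u]\ne\emptyset\text{ for all small }u>0\}\in[1,\infty].\tag{3}$$

For a decreasing sequence, $\gamma(S)=\limsup\log s_{k+1}/\log s_k$.

Two questions arise. The first is whether (2) survives when the exponents are measured along $S$ only. The second is whether the values on $S$ determine $\lambda^+$ by any method, in the sense that distributions with the same values have the same critical order. For the second question the number of scales in a cluster can matter, and we introduce

$$D(s)=\sum_{\sigma\in S}\min\Big(\frac s\sigma,\frac\sigma s\Big)^2\in[0,\infty],\qquad S^*=\{s\in(0,1):D(s)\ge1\}\supset S.\tag{4}$$

By a *Gaussian wavelet* we mean a derivative of positive even order of the Gaussian. Our answers are as follows.

- The regularity along $S$ of $\operatorname{Re}\phi$, or of the coefficients of one Gaussian wavelet, equals $\lambda^+$ for every distribution if and only if $\gamma(S)=1$. Regularity is measured after subtracting a polynomial, so there is no ceiling on the order.
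- The values of $\phi$ on $S$ determine $\lambda^+$ if and only if $\gamma(S)=1$. The coefficients of a Gaussian wavelet on $S$ determine $\lambda^+$ if and only if $\gamma(S^*)=1$.
- When the relevant gap exponent is finite, we find the exact worst-case error. We do so for Gaussian wavelets at all orders, and for $\phi$ at orders two and above. Below two, the worst-case error for $\phi$ is not a function of $\gamma(S)$ alone.
- For an arbitrary admissible semi-definite wavelet of regularity at least two, and orders below that regularity, we characterize the sets along which (2) holds.

For example, the scales $\exp(-e^{\sqrt k})$ have gap exponent one, although only about $(\log\log 1/s)^2$ of them exceed $s$. The scales $2^{-2^k}$ are too sparse. On them, the Cauchy characteristic function agrees exactly with that of a distribution with $\lambda^+=2/3$.

## 2 Background

We review the closest earlier results and then fix notation.

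### 2.1 Moment Criteria

The link between tail decay and Lipschitz conditions on $\phi$ goes back to Boas (1967) and Binmore and Stratton (1969). Riedi and Gonçalves (2015) showed that approximation of $\phi$ at zero by a polynomial of degree $2p$, not assumed to be a Taylor polynomial, forces the moment of order $2p$ to exist. The induction in Lemma 4 is a version of that result, and we claim no novelty for it.

The closest criterion along a sequence is due to Ramachandran and Rao (1968); see also Ramachandran (1969). Let $s_k\downarrow0$ have bounded ratios $s_k/s_{k+1}$, with $\sum s_k^\varepsilon<\infty$ for all $\varepsilon>0$. If $\log|\phi(s_k)|=O(s_k^r)$ with $0<r<2$, then $\lambda^+\ge r$. Corollary 6, applied to the symmetrization of $X$, replaces these conditions on the sequence by the optimal one. The condition $\log s_{k+1}/\log s_k\to1$ itself is familiar from the computation of dimensions (Young, 1982).

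On the side of uniqueness, the Müntz–Szász theorem implies that a Laplace transform is determined by its values at distinct points $z_k\to0$ with $\sum z_k=\infty$ (see Lin and Hu, 2018). Thus Gaussian wavelet coefficients on $S$ determine the law of $|X|$ if $\sum_{\sigma\in S}\sigma^2=\infty$. Section 4 shows what they say about $\lambda^+$ when this sum converges.

Estimation of $\lambda^+$ from a sample is a separate problem, treated without regular variation by Chang et al. (2017). All our results concern population quantities.

### 2.2 Moments and Tails

We write $M_r=\mathbb E|X|^r$ and $\pi(x)=P[x/2<|X|\le x]$. The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 1** *For any distribution, $\lambda^+=\liminf_{x\to\infty}\log\pi(x)/\log(1/x)$.*

**Proof**
If $M_r<\infty$, Markov's inequality gives $\pi(x)=O(x^{-r})$. If $\pi(x)=O(x^{-r})$, summation over $x=2^k$ gives $M_{r'}<\infty$ for $0\le r'<r$. ♢

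### 2.3 Wavelets and Regularity along a Set

To treat $\phi$ and the Gaussian wavelets together, put

$$K_0(x)=\cos x,\qquad K_m(x)=x^{2m}e^{-x^2}\quad(m\ge1),\qquad W_m(s)=\mathbb EK_m(sX).$$

Then $W_0=\operatorname{Re}\phi$. For $m\ge1$, $W_m$ is, up to a constant, the coefficient $W$ for the $2m$-th derivative of $e^{-t^2/4}$. The case $m=1$ is the Mexican hat. Define

$$\rho_m(S)=\sup\{r\ge0:\ W_m(s)=s^{2m}P(s^2)+O(s^r)\text{ as }s\to0\text{ in }S,\text{ for some polynomial }P\}.\tag{5}$$

For $r\le2m$ the condition reduces to $W_m(s)=O(s^r)$, as in (2). A superscript indicates the distribution when needed.

Put $q=\max(m,1)$ and expand $K_m(x)=\sum_{j\ge m}c_jx^{2j}$. No $c_j$ vanishes. For $p\ge q-1$ let

$$R_p(x)=K_m(x)-\sum_{j=m}^pc_jx^{2j}.$$

**Lemma 2** *The function $R_{q-1}$ is bounded. Each $R_p$ has constant sign, with $|R_p(x)|\le Cx^{2p+2}$ for all $x$ and $|R_p(x)|\ge cx^{2p+2}$ for $|x|\le1$. For $p\ge q$,*

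$$c\min(x^{2p},x^{2p+2})\le|R_p(x)|\le C\min(x^{2p},x^{2p+2}).$$

**Proof**
The function $R_{q-1}$ is $K_m$ or $\cos x-1$, and the claims are clear for it. Let $p\ge q$. Then $R_p$ has no zero other than $0$. For $m\ge1$ this follows from the integral form of the Taylor remainder of $e^{-y}$. For $m=0$ it follows by induction from $R_p''=-R_{p-1}$ and $R_p(0)=R_p'(0)=0$. Finally, $R_p$ is even, $R_p(x)\sim c_{p+1}x^{2p+2}$ at zero, and $R_p(x)\sim-c_px^{2p}$ at infinity. ♢

The effect of gaps will be expressed by the following function. For $1\le g<\infty$ set $L_{m,g}(\infty)=\infty$ and

$$L_{m,g}(r)=\begin{cases}\max\{0,\ 2m-g(2m-r)\},&0\le r\le2m,\\[2mm]2p+\dfrac{2(r-2p)}{(r-2p)+g(2p+2-r)},&2p\le r\le2p+2,\quad p=m,m+1,\dots\end{cases}\tag{6}$$

It is continuous, nondecreasing in $r$ and nonincreasing in $g$, and $L_{m,1}(r)=r$. In the second case, passing from $r$ to $L_{m,g}(r)$ divides the ratio $(r-2p)/(2p+2-r)$ by $g$.

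## 3 Wavelet Analysis along a Set of Scales

We begin with general wavelets and orders below their regularity, and then turn to the kernels $K_m$ and all orders.

### 3.1 Semi-definite Wavelets

Following Gonçalves and Riedi, and omitting their normalization, call a real $\psi\ne0$ admissible of regularity $N$ if two conditions hold:

- $|\psi^{(k)}(t)|\le C(1+|t|)^{-N-1}$ for $0\le k\le N$;
- $\int t^k\psi(t)\,dt=0$ for $0\le k<N$.

It is semi-definite if $\Psi$ is real and of constant sign. We may take $\Psi\ge0$. For $N\ge2$, such a $\Psi$ is even and Lipschitz. Integration by parts and Taylor's formula give

$$\Psi(x)\le C/|x|,\qquad\Psi(x)\le C_r|x|^r\quad(0\le r<N).\tag{7}$$

**Theorem 3** *Let $\psi$ be admissible of regularity $N\ge2$ with $\Psi\ge0$, and let $S$ be a set of scales. The identity*

$$\lambda^+=\sup\{r\ge0:\ W(s)=O(s^r)\text{ as }s\to0\text{ in }S\}$$

*holds for every distribution with $\lambda^+<N$ if and only if, for every $\varepsilon>0$,*

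$$\sup_{s\in S}\Psi(sx)>x^{-\varepsilon}\quad\text{for all large }x.\tag{8}$$

*If $\Psi(x)\ge c|x|^k$ near zero for some $k$, then (8) is equivalent to $\gamma(S)=1$.*

Condition (8) is automatic for $S=(0,1)$, which is the case in (2).

**Proof**
By (7), the supremum is at least $\lambda^+$ when $\lambda^+<N$. Also by (7),

$$\Psi(sx)>x^{-\varepsilon}\quad\text{implies}\quad cx^{-1-\varepsilon}\le s\le Cx^{-1+\varepsilon}.\tag{9}$$

Assume (8), and suppose $W(s)=O(s^r)$ on $S$. Fix a small $\varepsilon$, and for large $x$ choose $s\in S$ with $\Psi(sx)>x^{-\varepsilon}$. The Lipschitz property and (9) give $\Psi(sx')\ge x^{-\varepsilon}/2$ for $|x'-x|\le cx^{1-2\varepsilon}$. Hence $|X|$ lies in this interval with probability at most $2x^\varepsilon W(s)\le Cx^{\varepsilon-(1-\varepsilon)r}$. Covering $(x/2,x]$ by $O(x^{2\varepsilon})$ such intervals yields $\pi(x)\le Cx^{3\varepsilon-(1-\varepsilon)r}$. Lemma 1 gives $\lambda^+\ge r$.

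If (8) fails, there are $\varepsilon\in(0,1)$ and $x_j\ge2^j$ such that, for all $s\in S$,

$$\Psi(sx_j)\le\min(x_j^{-\varepsilon},Csx_j)\le Cs^{1/2}x_j^{(1-\varepsilon)/2}.$$

Give $x_j$ a mass proportional to $j^{-2}x_j^{-(1-\varepsilon)/2}$. Then $W(s)=O(s^{1/2})$ on $S$, while $\lambda^+=(1-\varepsilon)/2$.

By (9), condition (8) implies $\gamma(S)=1$. Conversely, if $\gamma(S)=1$, then for large $x$ there is $s\in S\cap[x^{-1-2\varepsilon},x^{-1-\varepsilon}]$. The lower bound on $\Psi$ gives $\Psi(sx)\ge cx^{-2k\varepsilon}$, and $\varepsilon$ is arbitrary. ♢

### 3.2 Tail bounds from a single scale

For $r>0$, let $p(r)$ be the least integer $p\ge q-1$ with $r\le2p+2$.

**Lemma 4** *Let $m\ge0$, $0<r<\rho_m(S)$ and $p=p(r)$. For all small $s\in S$,*

$$\pi(x)\le Cs^r(sx)^{-2p-2}\qquad\text{if }sx\le1,\tag{10}$$

$$\pi(x)\le Cs^r(sx)^{-2p}\qquad\text{if }sx\ge1\text{ and }p\ge q.\tag{11}$$

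**Proof**
Along $S$ we have $W_m(s)=\sum_{j\ge m}b_js^{2j}+O(s^r)$, with a finite sum. We show by induction, for $k=q-1,\dots,p$, that $R_k(sX)$ is integrable and

$$\mathbb ER_k(sX)=\sum_{j>k}b_js^{2j}+O(s^r).\tag{12}$$

For $k=q-1$ this is the hypothesis. When $m=0$, we use that $b_0=W_0(0)=1$.

Suppose (12) holds for some $k<p$. Then $r>2k+2$. Since $R_k$ has constant sign, $s^{-2k-2}\mathbb E|R_k(sX)|$ stays bounded as $s\to0$ in $S$. Fatou's lemma gives $M_{2k+2}<\infty$, and dominated convergence then gives $b_{k+1}=c_{k+1}M_{2k+2}$. Subtracting this term yields (12) for $k+1$.

At $k=p$ we obtain $\mathbb E|R_p(sX)|=O(s^r)$. Restrict the expectation to $x/2<|X|\le x$ and apply Lemma 2. ♢

### 3.3 Critical orders of any size

A point $x$ whose reciprocal falls in a gap of $S$ is controlled by (10) from one end of the gap and, when $p\ge q$, by (11) from the other. Balancing these bounds produces (6).

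**Theorem 5** *Let $m\ge0$, $q=\max(m,1)$, and let $S$ be a set of scales. Every distribution satisfies $\lambda^+\le\rho_m(S)$. If $\gamma=\gamma(S)$ is finite, then*

$$L_{q,\gamma}\big(\rho_m(S)\big)\le\lambda^+\le\rho_m(S).\tag{13}$$

**Proof**
Let $M_r<\infty$ with $r>0$, and put $p=p(r)$. Lemma 2 gives $|R_p(x)|\le C|x|^r$. Hence $W_m(s)=\sum_{j=m}^pc_jM_{2j}s^{2j}+O(s^r)$, which proves the upper bound.

For the lower bound it suffices, by continuity, to show $\lambda^+\ge L_{q,g}(r)$ whenever $0<r<\rho_m(S)$ and $g>\gamma$. Let $p=p(r)$ and let $x$ be large.

If $p=q-1$, choose $s\in S\cap[x^{-g},x^{-1}]$. Then (10) gives $\pi(x)\le Cx^{g(2q-r)-2q}$.

If $p\ge q$, write $r=2p+2a$ with $0<a\le1$, and put $\xi=a+g(1-a)$. Choose $s\in S\cap[x^{-g/\xi},x^{-1/\xi}]$. If $sx\ge1$, then (11) gives

$$\pi(x)\le Cx^{-2p}s^{2a}\le Cx^{-2p-2a/\xi}.$$

If $sx\le1$, then (10) gives

$$\pi(x)\le Cx^{-2p-2}s^{2a-2}\le Cx^{-2p-2+2g(1-a)/\xi}=Cx^{-2p-2a/\xi}.$$

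Here $2p+2a/\xi=L_{q,g}(r)$. In all cases Lemma 1 concludes. ♢

**Corollary 6** *If $\gamma(S)=1$, then $\lambda^+=\rho_m(S)$ for every $m\ge0$ and every distribution.*

In particular, the Mexican hat alone gives every critical order in $[0,\infty]$.

### 3.4 Negative Critical Orders

Let $\lambda^-=\inf\{r\le0:M_r<\infty\}$. If $P[X=0]=0$, then $\lambda^-(X)=-\lambda^+(1/X)$, as Gonçalves and Riedi observe. The results of this section, applied to $1/X$, therefore cover $\lambda^-$.

## 4 Information in the Exact Values

So far only orders of magnitude on $S$ have been used. We now ask what the exact values add.

### 4.1 Clusters of scales

Gaussian wavelet coefficients are analytic in the scale. Agreement on a large cluster therefore forces near agreement some distance away, and $S^*$ measures that distance. The passage to a tangent disc in the next proof is a classical device for zeros on a radius; compare Shapiro and Shields (1962).

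**Theorem 7** *Let $m\ge1$ and suppose $\gamma^*=\gamma(S^*)<\infty$. If two distributions $F,G$ satisfy $W_m^F=W_m^G$ on $S$, then*

$$\lambda^+(G)\ge L_{m,\gamma^*}\big(\lambda^+(F)\big).$$

**Proof**
The function $U(w)=\int x^{2m}e^{-wx^2}\,d(F-G)(x)$ is analytic for $\operatorname{Re}w>0$ and satisfies $|U(w)|\le C(\operatorname{Re}w)^{-m}$. Substitute $w=1/(\xi+\frac12)$ with $\operatorname{Re}\xi>0$. Then $\operatorname{Re}w\ge|w|^2/2$, so $w^{2m}U(w)$ is a bounded analytic function of $\xi$.

The point $w=s^2$ corresponds to $\xi_s=s^{-2}-\frac12\in[s^{-2}/2,s^{-2}]$, and our function vanishes at $\xi_\sigma$ for every $\sigma\in S$. Divide by a finite Blaschke product and apply the maximum principle. For every finite $S_0\subset S$ this gives

$$s^{4m}|U(s^2)|\le C\prod_{\sigma\in S_0}\frac{|\xi_s-\xi_\sigma|}{\xi_s+\xi_\sigma},$$

with $C$ independent of $S_0$. Each factor equals $(1-\tau)/(1+\tau)\le e^{-2\tau}$, where

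$$\tau=\min(\xi_s/\xi_\sigma,\xi_\sigma/\xi_s)\ge\tfrac12\min(s/\sigma,\sigma/s)^2.$$

Consequently

$$|W_m^F(s)-W_m^G(s)|\le Cs^{-2m}e^{-D(s)},\qquad0<s<1.\tag{14}$$

Put $S'=S\cup\{s\in(0,1):D(s)\ge\log^2s\}$. On $S'$ the difference in (14) is $O(s^r)$ for every $r$. Hence $\rho_m^F(S')=\rho_m^G(S')$.

We claim that $\gamma(S')\le\gamma^*$. Let $s\in S^*$ be small and put $\ell=4\log(1/s)$. Suppose $S$ misses $[s/\ell,s\ell]$. Then either the scales above $s\ell$ or those below $s/\ell$ contribute at least $1/2$ to $D(s)$. Accordingly $D(s\ell)$ or $D(s/\ell)$ is at least $\ell^2/2=8\log^2s$, and the corresponding endpoint belongs to $S'$. Thus $S'$ always meets $[s/\ell,s\ell]$. Since $\ell=s^{-o(1)}$, the claim follows from (3).

Theorem 5 for $S'$ now gives

$$\lambda^+(G)\ge L_{m,\gamma^*}(\rho_m^G(S'))=L_{m,\gamma^*}(\rho_m^F(S'))\ge L_{m,\gamma^*}(\lambda^+(F)).\qquad♢$$

### 4.2 Distributions that cannot be told apart

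We test these bounds on distributions $F$ with a density $f$ such that

$$\lambda^+(F)=\alpha\in(0,\infty),\qquad f(x)\ge c(1+|x|)^{-\alpha-1}\quad\text{for all }x.\tag{15}$$

Examples are the Student laws and the symmetric stable laws with $\alpha<2$.

**Theorem 8** *Let $m\ge0$ and let $F$ satisfy (15). Let $g\in[1,\gamma(S)]$ be finite, and let $L_{m,g}(\alpha)\le\beta\le\alpha$. There is a distribution $G$ with*

$$\lambda^+(G)=\beta,\qquad\rho_m^G(S)=\rho_m^F(S)=\alpha.$$

*If $m=0$, it can be chosen with $\phi_G=\phi_F$ on $S$. If $m\ge1$ and $g\le\gamma(S^*)$, it can be chosen with $W_m^G=W_m^F$ on $S$.*

The idea is to hide a heavy bump in each of a sequence of gaps, using corrections small enough for $f$ to absorb. For a function $\omega$ write $\omega_R(x)=R^{-1}\omega(x/R)$. Fix a smooth even probability density $\chi$ supported in $1\le|x|\le2$.

**Lemma 9** *Let $m,g,\alpha$ be as in Theorem 8. Let $L_{m,g}(\alpha)<b<\alpha$ and $\eta>0$. There are arbitrarily large $Y$ for which a real, even, integrable function $h$ exists with the following properties.*

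*(a) $|h(x)-Y^{-b}\chi_Y(x)|\le\eta(1+|x|)^{-\alpha-1}$ for all $x$.*

*(b) $\int h=0$ if $m=0$, and $\int h>0$ if $m\ge1$.*

*(c) $|\int K_m(sx)h(x)\,dx|\le\eta s^{\alpha+1}$ for all $s\in S$. If $m=0$ or $g\le\gamma(S^*)$, these integrals vanish.*

**Proof**
*Step 1: choosing a gap.* Let $T=S^*$ if $m\ge1$ and $g\le\gamma(S^*)$, and let $T=S$ otherwise. Let $p$ be the least integer $\ge m-1$ with $\alpha\le2p+2$. Then $p\ge0$. Also $\alpha<2p+2$, because $L_{m,g}(\alpha)<\alpha$.

We choose $0<a_-<1<a_+$ with $a_+/a_-<g$ and

$$a_+>\frac{2p+2-b}{2p+2-\alpha},\qquad\text{and, if }p\ge m,\qquad a_-<\frac{b-2p}{\alpha-2p}.\tag{16}$$

This is possible because $b>L_{m,g}(\alpha)$. Indeed, for $p=m-1$ that inequality makes the first fraction less than $g$. For $p\ge m$ it makes the first fraction divided by the second less than $g$.

Fix $\varepsilon\in(0,a_-)$ with $(a_++\varepsilon)/(a_--\varepsilon)<g$, and put

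$$Y_\pm=Y^{a_\pm},\qquad s_0=Y^{-\varepsilon}/Y_+,\qquad s_1=Y^{\varepsilon}/Y_-.$$

Since $g\le\gamma(T)$, there are arbitrarily large $Y$ for which $T$ misses $[s_0,s_1]$. We let $Y\to\infty$ through such values.

Let $n=\lceil\alpha\rceil+1$, let $J>2n$ be an integer, and put $I=m+n+J$. Below, constants $C$ may depend on $J$ but not on $Y$. The letter $\kappa$ denotes exponents that depend on neither. Only finitely many such exponents occur, and we fix $J$ so that $\varepsilon J$ exceeds all of them.

*Step 2: cancelling moments.* The powers $x^{2i}$ are linearly independent on $(1,2)$. So there are smooth, real, even functions $\chi^0,\dots,\chi^I$, supported in $1\le|x|\le2$, with $\int x^{2i}\chi^j=\delta_{ij}$ for $0\le i,j\le I$. With $\mu_j=\int x^{2j}\chi$, set

$$H=\chi_Y-\sum_{j=m}^p\mu_j(Y/Y_-)^{2j}\chi^j_{Y_-}-\sum_{j=p+1}^I\mu_j(Y/Y_+)^{2j}\chi^j_{Y_+}.$$

Then $\int x^{2i}H=0$ for $m\le i\le I$, and $\int H=1$ if $m\ge1$. The function $H$ is supported in $Y_-\le|x|\le2Y_+$, and $\|H\|_1\le CY^{2p}$.

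By (16), $Y^{-b}(Y/Y_+)^{2p+2}=o(Y_+^{-\alpha})$. If $p\ge m$, also $Y^{-b}(Y/Y_-)^{2p}=o(Y_-^{-\alpha})$. Hence, uniformly in $x$,

$$Y^{-b}|H(x)-\chi_Y(x)|\le o(1)\,(1+|x|)^{-\alpha-1}.\tag{17}$$

Suppose $m\ge1$. For $s\le s_0$, the vanishing moments give

$$\Big|\int K_m(sx)H(x)\,dx\Big|=\Big|\int R_I(sx)H(x)\,dx\Big|\le CY^{2p}(sY_+)^{2I+2}\le CY^{\kappa-\varepsilon J}s^n.$$

For $s\ge s_1$ the same final bound holds, because $K_m(x)\le C|x|^{-J}$, $sY_-\ge Y^\varepsilon$ and $s\ge1/Y$. Thus $h=Y^{-b}H$ proves the lemma whenever exact vanishing is not required. The remaining steps treat the other cases.

*Step 3: a small correction.* If $m=0$, put $d=1$ and $v=H$. If $m\ge1$, put $d=2$ and $v(y)=y^{m-1/2}H(\sqrt y)\mathbf 1_{y>0}$, so that

$$\int K_m(sx)H(x)\,dx=s^{2m}\int_0^\infty e^{-s^2y}v(y)\,dy.\tag{18}$$

In both cases the moments of $v$ of orders $0,\dots,n+J$ vanish. Moreover, $v$ is a sum of at most $I+2$ terms $\theta\omega_R$. Here each $\omega$ is smooth, compactly supported and independent of $Y$, while $Y_-^d\le R\le Y_+^d$ and $|\theta|\le CY^\kappa$. Therefore $\hat v(t)=\int e^{-ity}v(y)\,dy$ satisfies, for $0\le k\le n$,

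$$|\hat v^{(k)}(t)|\le CY^\kappa\Delta_1(t)^J,\qquad\Delta_1(t)=\min\{Y_+^d|t|,\ 1,\ (Y_-^d|t|)^{-1}\}.$$

The first entry of the minimum comes from the vanishing moments and Taylor's formula. The last comes from the rapid decay of $\hat\omega$ and its derivatives.

Put $t_0=s_0^d$, $t_1=s_1^d$ and $\Delta_2(t)=\min\{1,\ t_0/|t|+|t|/t_1\}$. Let $\Theta$ be smooth away from zero, with $\Theta(-t)=\overline{\Theta(t)}$ and

$$|\Theta(t)|\le C\Delta_2(t),\qquad|\Theta^{(k)}(t)|\le C(1+t^{-2})^k\quad(1\le k\le n).\tag{19}$$

Set $Q=\hat v\,\Theta^{n+J}$ and $Q(0)=0$. Observe that

$$\Delta_1\Delta_2\le Y_+^dt_0+(Y_-^dt_1)^{-1}\le2Y^{-\varepsilon}.$$

For $0\le k\le n$, Leibniz's rule gives

$$|Q^{(k)}(t)|\le CY^\kappa(1+t^{-2})^n(\Delta_1\Delta_2)^J\le CY^{\kappa-\varepsilon J}\min(1,t^{-2n}).$$

In the last step we bounded $J-2n$ of the factors $\Delta_1\Delta_2$ by $2Y^{-\varepsilon}$, and the other $2n$ by $\Delta_1$. The middle expression tends to zero as $t\to0$, so $Q\in C^n(\mathbb R)$. By Fourier inversion and $n$ integrations by parts, $Q=\hat e$ for a real function $e$ with

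$$|e(y)|\le o(1)\,(1+|y|)^{-n}.\tag{20}$$

*Step 4: the case $m=0$.* Take a smooth even function $\Xi$ with values in $[0,1]$, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Then

$$\Theta(t)=\Xi(t/t_0)+1-\Xi(2t/t_1)$$

satisfies (19), and $\Theta(t)=1$ for $|t|\notin(s_0,s_1)$. The function $h=Y^{-b}(H-e)$ is even, and its Fourier transform vanishes on $S\cup\{0\}$. This gives (b) and (c). Property (a) follows from (17) and (20).

*Step 5: the case $m\ge1$, $T=S^*$.* Let $\zeta$ run through the squares of the elements of $S$. None lies in $[t_0,t_1]$. Since $D(s_0)<1$ and $D(s_1)<1$,

$$\sum_{\zeta<t_0}\zeta\le t_0,\qquad\sum_{\zeta>t_1}\zeta^{-1}\le t_1^{-1}.$$

The second sum has finitely many terms. In particular $\sum\zeta$ is finite, and it does not depend on $Y$. Form the Blaschke product

$$B(w)=\prod_{\zeta<t_0}\frac{w-\zeta}{w+\zeta}\ \prod_{\zeta>t_1}\frac{\zeta-w}{\zeta+w}.$$

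It is analytic off $[-1,0]$, bounded by one in the right half-plane, and zero at every $\zeta$.

Put $\Theta(t)=1-B(it)$. Each factor of $B(it)$ has modulus one. Adding their distances from $1$ gives $|\Theta(t)|\le2\Delta_2(t)$. Further, $B(it)=e^{i\vartheta(t)}$ on each half-line, with

$$\vartheta'(t)=-\sum_\zeta\frac{2\zeta}{t^2+\zeta^2}.$$

Hence $|\vartheta^{(k)}(t)|\le C|t|^{-k-1}\le C(1+t^{-2})^k$ for $k\ge1$. The chain rule now gives (19).

We use the Paley–Wiener theorem: the Hardy space $\mathcal H^2$ of the right half-plane consists exactly of the Laplace transforms of functions in $L^2(0,\infty)$, and the boundary values are their Fourier transforms (Rudin, 1987, Chapter 19). Let $V$ be the Laplace transform of $v$. Since $v$ is supported in $[1,\infty)$, we have $e^wV(w)\in\mathcal H^2$. This remains true after multiplication by the bounded function $(1-B)^{n+J}$. So $V(1-B)^{n+J}$ is the Laplace transform of a function supported in $[1,\infty)$. Its Fourier transform is $Q$, so that function is $e$. As $B(\zeta)=0$,

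$$\int_0^\infty e^{-\zeta y}\big(v(y)-e(y)\big)\,dy=0\quad\text{for every }\zeta.$$

Put $h(x)=Y^{-b}\big(H(x)-|x|^{1-2m}e(x^2)\big)$, where the second term is zero for $|x|<1$. The substitution in (18) gives (c) with exact vanishing. Estimates (17) and (20) give (a). Finally, $\int h=Y^{-b}(1+o(1))$ by (20), which gives (b). ♢

**Proof of Theorem 8**
By (15), $\pi(1/s)\ge cs^\alpha$ under $F$. Inequality (10) with $x=1/s$ gives $\rho_m^F(S)\le\alpha$, and Theorem 5 gives equality. If $\beta=\alpha$, take $G=F$.

Otherwise choose $b_i\in(\beta,\alpha)$ decreasing to $\beta$. Apply Lemma 9 with $b=b_i$ and $\eta=2^{-i}$ to obtain $h_i$, taking $Y_i$ so large that $Y_i^{\beta-b_i}\le2^{-i}$. Then $\|h_i\|_1\le C2^{-i}$. Define

$$\tilde f=f+\sum_{i\ge i_0}h_i-\theta h_1,$$

where $\theta=0$ if $m=0$, and $\theta=\big(\sum_{i\ge i_0}\int h_i\big)/\int h_1$ if $m\ge1$. By (b), $\int\tilde f=1$.

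Now $\theta\to0$ as $i_0\to\infty$, and $|h_1(x)|\le C(1+|x|)^{-\alpha-1}$. So for large $i_0$, property (a) and (15) give

$$\tfrac12f\le\tilde f-\sum_{i\ge i_0}Y_i^{-b_i}\chi_{Y_i}\le\tfrac32f.$$

Thus $\tilde f$ is the density of a distribution $G$. For $0\le r<\alpha$, its absolute moment of order $r$ is finite exactly when $\sum_iY_i^{r-b_i}<\infty$, that is, when $r\le\beta$. Hence $\lambda^+(G)=\beta$.

By (c), $W_m^G-W_m^F=O(s^{\alpha+1})$ on $S$, so $\rho_m^G(S)=\alpha$. The difference vanishes on $S$ in the stated cases. Since $\tilde f-f$ is even, $\operatorname{Im}\phi_G=\operatorname{Im}\phi_F$ everywhere. ♢

**Corollary 10** *Let $S$ be a set of scales.*

*(i) For each $m\ge0$, the identity $\lambda^+=\rho_m(S)$ holds for all distributions if and only if $\gamma(S)=1$.*

*(ii) The values of $\phi$ on $S$ determine $\lambda^+$ if and only if $\gamma(S)=1$.*

*(iii) For each $m\ge1$, the values of $W_m$ on $S$ determine $\lambda^+$ if and only if $\gamma(S^*)=1$.*

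*(iv) Let $F$ satisfy (15). If $m\ge1$ and $\gamma(S^*)<\infty$, the critical orders of the distributions sharing $W_m^F$ on $S$ fill exactly the interval $[L_{m,\gamma(S^*)}(\alpha),\alpha]$. If $\alpha\ge2$ and $\gamma(S)<\infty$, those of the distributions sharing $\phi_F$ on $S$ fill exactly $[L_{1,\gamma(S)}(\alpha),\alpha]$.*

**Proof**
Sufficiency in (i) and (ii) follows from Corollary 6. In (iii) it follows from Theorem 7, applied in both directions. For necessity, apply Theorem 8 to the Cauchy law and note that $L_{m,g}(1)<1$ for $g>1$. In (iii) we use that $\gamma(S^*)\le\gamma(S)$.

In (iv), any such distribution $G$ has $\lambda^+(G)\le\rho_m^G(S)=\rho_m^F(S)=\alpha$, with $m=0$ in the second statement. The lower bounds come from Theorems 7 and 5. Theorem 8 supplies every value in the intervals, since $L_{0,g}=L_{1,g}$ on $[2,\infty)$. ♢

### 4.3 Choice of the scales

The set $S_g=\{\exp(-g^k):k\ge1\}$ has gap exponent $g$. For every $g>1$ it therefore fails for some distribution. For a distribution fixed in advance, however, failure is exceptional.

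**Theorem 11** *Fix a distribution. For Lebesgue-almost every $g>1$, we have $\rho_m(S_g)=\lambda^+$ for all $m\ge0$.*

**Proof**
By Theorem 5 we may assume $\lambda^+<\infty$, and we need only show $\rho_m(S_g)\le\lambda^+$. By Lemma 1 there are $x_j\to\infty$ with $\pi(x_j)=x_j^{-\lambda^++o(1)}$. Passing to a subsequence, we may assume that $u_j=\log\log x_j$ satisfies $u_{j+1}-u_j\ge1$. By Weyl's metric theorem, $(\theta u_j)$ is then uniformly distributed modulo one for almost every $\theta$ (Kuipers and Niederreiter, 1974, Chapter 1, Section 4).

Let $\theta=1/\log g$ have this property, and put $k_j=\lceil\theta u_j\rceil$. Along a subsequence, $k_j-\theta u_j\to0$. On it, the scale $s_j=\exp(-g^{k_j})$ satisfies $s_jx_j\le1$ and $s_j=x_j^{-1+o(1)}$. For $0<r<\rho_m(S_g)$, inequality (10) gives $\pi(x_j)\le x_j^{-r+o(1)}$. Hence $r\le\lambda^+$. ♢

## 5 Applications

We evaluate the bounds on some explicit sets of scales. Throughout, $g>1$ and $u_k=\exp(-g^k)$.

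### 5.1 Stable and Student Laws

**Isolated scales.** Let $S=\{2^{-2^k}:k\ge1\}$. Every point of $S^*$ is within a bounded factor of a point of $S$, so $\gamma(S)=\gamma(S^*)=2$. By Corollary 10, the distributions sharing on $S$ the characteristic function of Student's law with three degrees of freedom have critical orders filling $[8/3,3]$. By Theorem 8, the Cauchy law shares its characteristic function on $S$ with a distribution of critical order $2/3$. It shares its Mexican hat coefficients on $S$ with a distribution that has no finite moment of positive order.

**Clustered scales.** Fix $0\le\tau<2$, and let $S$ consist of $\lceil u_k^{-\tau}\rceil$ distinct points from each interval $[u_k/2,u_k]$. Then $\gamma(S)=g$ and $\sum_{\sigma\in S}\sigma^2<\infty$. For $u_{k+1}\le s\le u_k$, the sum $D(s)$ lies between constant multiples of

$$s^2u_k^{-2-\tau}+s^{-2}u_{k+1}^{2-\tau}.$$

Up to constant factors, $S^*$ therefore omits the interval $(u_{k+1}^{1-\tau/2},u_k^{1+\tau/2})$ when it is nonempty. This gives

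$$\gamma(S^*)=\max\Big\{1,\ g\,\frac{2-\tau}{2+\tau}\Big\}.$$

Take $g=3$ and $\tau=1$. The Mexican hat coefficients on $S$ then determine $\lambda^+$ for every distribution, although the Müntz sum converges. Their decay rate does not. By Theorem 8, it can equal $4/3$ for a distribution with $\lambda^+=0$.

### 5.2 The Characteristic Function below Order Two

For $m=0$ and orders below two, Theorem 5 guarantees the bound $L_{1,g}$, while Theorem 8 attains the larger value $L_{0,g}$. Each is the true worst case for some set with gap exponent $g$.

**Intervals.** Let $S=\bigcup_k[u_k/2,u_k]$ and $0<r<\min(2,\rho_0(S))$. We have

$$\int_{1/2}^1(1-\cos\theta x)\,d\theta\ge c\min(1,x^2).$$

Averaging the estimate $\mathbb E(1-\cos sX)=O(s^r)$ over $[u_k/2,u_k]$ thus gives $\mathbb E\min(1,u_k^2X^2)=O(u_k^r)$. So both (10) and (11) hold with $p=0$ at the scales $u_k$. The balancing argument in Theorem 5 then yields $\lambda^+\ge L_{0,g}(\rho_0(S))$.

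**Powers of two.** Let $S$ consist of the scales $s_k=2^{-\lfloor g^k\rfloor}$, and let $r<2$ satisfy $\beta=2-g(2-r)>0$. Give the point $2\pi/s_k$ a mass proportional to $k^{-2}s_k^\beta$, so that $\lambda^+=\beta$. Atoms with $k\ge j$ contribute nothing to $1-\operatorname{Re}\phi(s_j)$, because $s_j/s_k$ is an integer. For $k<j$ we have $s_j\le2s_k^g$, and so

$$1-\operatorname{Re}\phi(s_j)\le C\sum_{k<j}k^{-2}s_k^{\beta-2}s_j^2\le Cs_j^r.$$

Together with (13) this gives $\rho_0(S)=r$ and $\lambda^+=L_{1,g}(r)<L_{0,g}(r)$.

## Discussion and Conclusions

The results can be summarized in three points.

- For $\operatorname{Re}\phi$ and for each Gaussian wavelet, regularity along $S$ equals the critical order of every distribution exactly when $\gamma(S)=1$. For a finite gap exponent, the error bound (13) is attained for the wavelets at all orders, and for $\operatorname{Re}\phi$ at orders two and above.
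- Knowing the exact values of $\phi$ does not enlarge the class of sets that determine $\lambda^+$. Knowing the exact Gaussian wavelet coefficients does, and the criterion becomes $\gamma(S^*)=1$.
- For each fixed distribution, the scales $\exp(-g^k)$ give the correct order for almost every $g>1$.

Below order two, the worst-case error for $\phi$ depends on finer properties of $S$ than its gap exponent. We have found its two extreme values, but not a formula for every set.
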